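# Concentration of inverse participation ratios in critical power-law random banded matrices at every bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse participation ratios $P_q$ in the one-dimensional critical power-law random banded matrix ensemble, with real or complex Gaussian entries. For every fixed bandwidth, every $q>0$, and eigenfunctions in a narrow window around any fixed energy, we prove that the distribution of $\ln P_q$ has width $O((\ln\ln N)^2)$. Beyond this width the distribution of $P_q$ obeys a power-law upper bound. Hence the fractal dimensions of individual eigenfunctions have no fluctuations in the limit of large size $N$. The proof uses no expansion in the coupling. Convergence of the distribution and the exact tail index are not established.

## I. INTRODUCTION

At an Anderson transition the eigenfunctions of a disordered system are neither localized nor evenly spread. Their inhomogeneity is measured by the inverse participation ratios (IPR)

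$$P_q=\sum_x|\psi(x)|^{2q},\tag{1}$$

which are expected to decay as anomalous powers of the system size [1,2]. Since $P_q$ is random, every eigenfunction has its own fractal dimensions. For a chain of $N$ sites and $q\ne1$ they are

$$D_q(\psi)=-\frac{\ln P_q}{(q-1)\ln N}.\tag{2}$$

They can be regarded as critical exponents only if their fluctuations disappear as $N\to\infty$.

Two incompatible predictions have been made on this point. Fyodorov and Mirlin [3], guided by weak-disorder calculations (see also [4]), conjectured that $P_q$ divided by its typical value has a size-independent distribution. Parshin and Schober [5] concluded from simulations that $D_2(\psi)$ itself keeps a broad limiting distribution. The width of $\ln P_q$ is of order one in the first picture and of order $\ln N$ in the second.

Mirlin and Evers [6] examined the question in the power-law random banded matrix (PRBM) ensemble [7]. It consists of real symmetric or complex Hermitian $N\times N$ matrices with independent centered Gaussian entries of variance

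$$S(x-y)=\left[1+\frac{\sin^2(\pi(x-y)/N)}{(\pi b/N)^2}\right]^{-1}.\tag{3}$$

They used a $\sigma$-model for $b\gg1$, Levitov's renormalization [8] for $b\ll1$, and numerics in between. They found a scale-invariant distribution with a power-law tail, whose index is proportional to $1/q$ at large $q$. Later simulations supported this picture [9]; see [10] for a review.

Rigorous work on such matrices includes localization for faster decay of the hopping [11], localization lengths [12], edge statistics at growing bandwidth [13], and the off-critical phases of a hierarchical analogue [14]. To our knowledge, none of it controls the fluctuations of $P_q$ at the critical decay with $b$ fixed.

Here we prove that the width of $\ln P_q$ is $O((\ln\ln N)^2)$ for every $b$. For the PRBM ensemble this excludes a broad limiting distribution of fractal dimensions, and it gives the conjectured width up to iterated logarithms. All $q>0$ are covered, including the large values at which the mean of $P_q$ is expected to be dominated by rare samples.

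Section II states the theorem and proves an approximate factorization of the local density of states across an arbitrary length scale. Section III turns the factorization into a tail bound. Section IV passes to individual eigenfunctions, and Section V collects the conclusions.

## II. IPR STATISTICS AND SEPARATION OF SCALES

### A. Summary of the results

Let $|x|$ be the distance from $0$ on the ring $\mathbb Z_N$. Let $H$ be real symmetric or complex Hermitian, with independent centered Gaussian entries on and above the diagonal. Complex entries have uniformly distributed phases. We assume

$$\mathbb E|H_{xy}|^2=S(x-y),\qquad \kappa^{-1}\le(1+|x|)^2S(x)\le\kappa .\tag{4}$$

The profile (3) satisfies (4) with $\kappa$ depending only on $b$.

Let $E_j,\psi_j$ be the eigenvalues and normalized eigenfunctions. The distribution of eigenfunctions in an energy window $I$ is obtained by pooling them over the ensemble:

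$$\mathbb P_I(\mathcal A)=\frac{\mathbb E\,\#\{j:E_j\in I,\ \psi_j\in\mathcal A\}}{\mathbb E\,\#\{j:E_j\in I\}}.$$

Put $Q_q=P_q^{1/q}$ and $Q_\infty=\max_x|\psi(x)|^2$. A superscript "typ" denotes a median under $\mathbb P_I$.

**Theorem.** *Fix $\kappa$, $E_0$ and $0<q_0\le1$. There are $c,C,N_0>0$ with the following property. Let $N\ge N_0$, $|E|\le E_0$ and $q_0\le q\le\infty$. Let $I\ni E$ be an interval with $N^{-1}\le|I|\le N^{-1/2}$. Then for all $s\ge0$,*

$$\mathbb P_I\left(\left|\ln (Q_q/Q_q^{\rm typ})\right|>s\right)\le\exp\left[C(\ln\ln N)^2-cs\right].\tag{5}$$

For finite $q$ and $z\ge1$, this gives

$$\mathbb P_I(P_q>zP_q^{\rm typ})\le e^{C(\ln\ln N)^2}z^{-c/q}.\tag{6}$$

Integrating (5), we also get, for fixed $q\neq1$,

$$\operatorname{var}D_q(\psi)=O\!\left(\frac{(\ln\ln N)^4}{(\ln N)^2}\right).\tag{7}$$

Thus every subsequential limit of the distribution of $D_q(\psi)$ is a point mass.

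Most of the proof concerns the local density of states

$$\rho_x(\eta)=\operatorname{Im}\,(H-E-i\eta)^{-1}_{xx}.$$

On a block of length $\ell\le1/\eta$, we show that $\rho_x(\eta)$ is typically comparable, within powers of $\ln N$, to a product of two independent factors. One is a profile determined near the block. The other is a single number determined outside it.

A nearly flat stretch in the tail of the distribution can then be traced back to smaller blocks, and finally to single sites, where it cannot occur. Tracing flat tails backwards is an idea of Bramson and Zeitouni for branching processes [15]. Our use of small moments follows the theory of multiplicative cascades [16] and the fractional moment method [11].

**Conventions.** We write $L=\ln N$ and take $N$ large. Constants depend only on $\kappa,E_0,q_0$. The notation $X\lesssim Y$ means $X\le L^CY$, and $X\approx Y$ means that both $X\lesssim Y$ and $Y\lesssim X$ hold.

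An event or an error term is *negligible* if its probability or size is $O(N^{-D})$ for every $D$, uniformly in the other parameters. The complement of a negligible event holds *with overwhelming probability* (w.o.p.). We freely intersect polynomially many such events. Statements about fixed matrices are applied to independent random ones by conditioning.

We call a Gaussian matrix with independent centered entries *admissible* if its variances are at most $\kappa(1+|x-y|)^{-2}$ and its diagonal variances are at least $1/(2\kappa)$.

### B. Green functions with absorption

For a positive function $\Gamma$ on the ring, regarded as a diagonal matrix, let $G_\Gamma=(H-E-i\Gamma)^{-1}$. Then

$$\operatorname{Im}G_\Gamma=G_\Gamma^*\Gamma G_\Gamma=G_\Gamma\Gamma G_\Gamma^*,\qquad\|\Gamma^{1/2}G_\Gamma\Gamma^{1/2}\|\le1.\tag{8}$$

We also have a Harnack inequality:

$$K^{-1}\le\Gamma'/\Gamma\le K\quad\Longrightarrow\quad K^{-1}\le\frac{\operatorname{Im}(G_{\Gamma'})_{xx}}{\operatorname{Im}(G_\Gamma)_{xx}}\le K.\tag{9}$$

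Indeed, along the path $\Gamma_s=\Gamma(\Gamma'/\Gamma)^s$, Eq. (8) and Cauchy–Schwarz give $|\partial_sG_{xx}|\le(\ln K)\operatorname{Im}G_{xx}$.

**Lemma 1.** *Let $H$ be admissible. Let $0<\gamma\le\Gamma$ be deterministic, with $\Gamma\ge1/N$, and put $R=\gamma^{1/2}G_\Gamma\gamma^{1/2}$. Then w.o.p.*

$$\|R\|_{\rm HS}^2\le\operatorname{tr}\operatorname{Im}R\le\|R\|_{\rm tr}\le CL\Big(L^2+\sum_x\gamma_x\Big).$$

*Proof.* The first inequality follows from (8), and the second is immediate. For the third we use the determinant bound of Graf and Vaghi [17]: if $A$ is an $n\times n$ matrix with $\operatorname{Im}A>0$, then

$$\int_{\mathbb R^n}\det\operatorname{Im}(\operatorname{diag}v-A)^{-1}dv\le\pi^n .$$

By the Schur complement formula, each principal $n\times n$ minor of $\operatorname{Im}G_\Gamma$ therefore has mean at most $C^n$. Since $0\le\operatorname{Im}R\le1$,

$$\mathbb E\,2^{\operatorname{tr}\operatorname{Im}R}\le\mathbb E\det(1+\operatorname{Im}R)\le\prod_x(1+C\gamma_x).$$

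Thus w.o.p. $\operatorname{tr}\operatorname{Im}R\le K_0:=L^2+C\sum\gamma_x$.

Apply this to $\Gamma_j=2^j\Gamma$ for $0\le j\le\lceil\log_2N\rceil$. The identity $G_{\Gamma_j}-G_{\Gamma_{j+1}}=-iG_{\Gamma_j}\Gamma_jG_{\Gamma_{j+1}}$ and (8) show that consecutive matrices $\gamma^{1/2}G_{\Gamma_j}\gamma^{1/2}$ differ by at most $K_0$ in trace norm. The last one has trace norm at most $\sum\gamma_x$. ∎

Let $W$ be a centered Gaussian Hermitian matrix with independent entries of variance at most $2\epsilon^2$. For fixed $X,Y$, w.o.p.

$$\begin{aligned}\|XWY\|_{\rm HS}&\le\epsilon L\|X\|_{\rm HS}\|Y\|_{\rm HS},\\ \|XWY\|&\le\epsilon L\big(\|X\|_{\rm HS}\|Y\|+\|X\|\|Y\|_{\rm HS}\big).\end{aligned}\tag{10}$$

Both bounds hold in expectation with a constant in place of $L$. The first is a variance computation. For the second, split $W$ into real triangular pieces, compare each with a matrix of identically distributed entries by Jensen's inequality, and apply Chevet's inequality [18]. Gaussian concentration then gives (10).

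By an *invariant matrix of strength $\epsilon$* we mean a GOE or GUE matrix, according to the symmetry of $H$, with off-diagonal variance $\epsilon^2$. For such $W$ and fixed $F,X,Y$,

$$\mathbb P\big(\|F-XWY\|_{\rm HS}<\delta\epsilon\|X\|_{\rm HS}\|Y\|_{\rm HS}\big)\le2\delta.\tag{11}$$

To see this, put $\xi=XWY$ and note that $\mathbb E\|\xi\|_{\rm HS}^2\ge\epsilon^2\|X\|_{\rm HS}^2\|Y\|_{\rm HS}^2$. Gaussian integration gives

$$\mathbb Ee^{-a\|F-\xi\|^2_{\rm HS}}\le(1+2a\,\mathbb E\|\xi\|_{\rm HS}^2)^{-1/2},$$

and Markov's inequality applies.

**Lemma 2.** *Let $A$ be a fixed invertible matrix, let $\gamma>0$, and put $R=\gamma^{1/2}A^{-1}\gamma^{1/2}$. Let $A'=A+\gamma^{1/2}W\gamma^{1/2}$, with $W$ as in (10). For fixed $X,Y$ put $\hat X=XA^{-1}\gamma^{1/2}$ and $\hat Y=\gamma^{1/2}A^{-1}Y$.*

*(a) If $\epsilon L(\|R\|\|R\|_{\rm tr})^{1/2}\le1/4$, then w.o.p.*

$$\|XA'^{-1}Y-XA^{-1}Y+\hat XW\hat Y\|_{\rm HS}\le2\epsilon^2L^2\|R\|_{\rm tr}\|\hat X\|_{\rm HS}\|\hat Y\|_{\rm HS}.$$

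*(b) Suppose $A^{-1}=G_\Gamma$ with $\Gamma\ge\gamma$, and $\epsilon LK^{3/4}\le1/10$ for some $K\ge\max(1,\|R\|_{\rm tr})$. Then w.o.p.*

$$\|X(A'^{-1}-A^{-1})Y\|_{\rm HS}\le\tfrac18K^{-1/2}\|\hat X\|_{\rm HS}\|\hat Y\|_{\rm HS}.\tag{12}$$

*In particular, each of $\|\gamma^{1/2}G_\Gamma Y\|_{\rm HS}$, $\|XG_\Gamma\gamma^{1/2}\|_{\rm HS}$ and $\|\Gamma^{1/2}G_\Gamma e_x\|$ changes by at most one eighth of its value.*

*Proof.* By polar decomposition write $R=R_1R_2$, with $\|R_i\|^2=\|R\|$ and $\|R_i\|_{\rm HS}^2=\|R\|_{\rm tr}$. By (10), $\|R_2WR_1\|\le1/2$. The matrix to be bounded in (a) equals

$$\hat XWR_1(1+R_2WR_1)^{-1}R_2W\hat Y,$$

so (10) proves (a). Adding the bound on $\hat XW\hat Y$ gives (12).

For $X=\gamma^{1/2}$ or $X=\Gamma^{1/2}$, Eq. (8) gives $\|\hat X\|_{\rm HS}^2\le K$. Likewise $\|\hat Y\|_{\rm HS}^2\le K$ for $Y=\gamma^{1/2}$. This proves the last assertion. ∎

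### C. Locality

Fix an integer $1\le\ell\le N/20$ and $1/N\le\eta\le1/\ell$. We place a smooth absorber of size $\ell$ at the origin:

$$w(x)=\frac{\ell}{(\ell+|x|)^2},\qquad G^+=G_{\eta+w}.$$

Note that $\sum w\le3$. Define

$$a_x=\|w^{1/2}G^+e_x\|^2,\qquad T^+=\eta\ell+\eta\|G^+w^{1/2}\|_{\rm HS}^2 .$$

The second term in $T^+$ measures transmission from the absorber $w$ to the uniform absorber $\eta$.

**Lemma 3.** *Let $H$ be admissible. There are numbers $0<\hat\rho_x\le N$, for $|x|\le\ell$, that do not depend on $\eta$ and are functions of the entries $H_{uv}$ with $|u|,|v|\le2\ell$. There is a number $T\in[\eta\ell,1]$ that is a function of the entries with $|u|,|v|>2\ell$. W.o.p., for all $|x|\le\ell$,*

$$a_x\approx\hat\rho_x\approx\rho_x(1/\ell),\qquad T^+\approx T,\qquad\eta\|G^+e_x\|^2\lesssim T^+a_x.\tag{13}$$

*Proof.* We cut the ring at radius $r$ after adding absorption near the cut, and we average over $r$. For integers $\ell<r\le3\ell$ put

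$$\gamma_r(x)=L^{20}\left(w(x)+\frac{\mathbf 1_{|x|\le4\ell}}{1+\big||x|-r\big|}\right),\qquad G^r=G_{\eta+\gamma_r}.$$

Then $\sum_x\gamma_r(x)\le CL^{21}$, and the average of $\gamma_r$ over $r$ is at most $CL^{21}w$. Moreover,

$$\mathbb E|H_{uv}|^2\le CL^{-40}\gamma_r(u)\gamma_r(v)\qquad(|u|\le r<|v|).\tag{14}$$

For $|v|\le4\ell$ this follows from $|u-v|\ge(r-|u|)+(|v|-r)$. For $|v|>4\ell$ it follows from $|u-v|\ge|v|/4$ and $w(u)\ge1/(16\ell)$.

*Adding the absorption.* With $d=\gamma_r-w\ge0$ we have

$$G^r-G^+=iG^rdG^+=iG^+dG^r.\tag{15}$$

For any matrix $Y$, Eq. (8) then gives

$$\|\gamma_r^{1/2}G^rY\|_{\rm HS}\le2\|\gamma_r^{1/2}G^+Y\|_{\rm HS},$$

$$\|w^{1/2}G^+Y\|_{\rm HS}\le\big(1+\|w^{1/2}G^+\gamma_r^{1/2}\|_{\rm HS}\big)\|\gamma_r^{1/2}G^rY\|_{\rm HS}.$$

The average of $\|\gamma_r^{1/2}G^+Y\|_{\rm HS}^2$ over $r$ is $\lesssim\|w^{1/2}G^+Y\|^2_{\rm HS}$. By Lemma 1, the average of $\|w^{1/2}G^+\gamma_r^{1/2}\|_{\rm HS}^2$ is w.o.p. $\lesssim1$. Hence, for at least 99 percent of the radii,

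$$\|\gamma_r^{1/2}G^rY\|_{\rm HS}\approx\|\gamma_r^{1/2}G^+Y\|_{\rm HS}\approx\|w^{1/2}G^+Y\|_{\rm HS}.\tag{16}$$

The same holds with the order of the factors reversed.

*Cutting.* Let $G_0^r$ be $G^r$ with all entries of $H$ between $\{|u|\le r\}$ and its complement deleted. By (14) and Lemma 1, Lemma 2(b) applies to the deleted entries, with $\gamma=\gamma_r$, $\epsilon=CL^{-20}$ and $K=CL^{22}$. For each $x$, at least 98 percent of the radii therefore satisfy

$$a_x\approx\|\gamma_r^{1/2}G_0^re_x\|^2,\qquad T^+\approx\eta\ell+\eta\|G_0^r\gamma_r^{1/2}\|_{\rm HS}^2 .\tag{17}$$

*The inner quantity.* Inside the cut, $\eta\le16\eta\ell\,w\le\gamma_r$. By (8) and (9), $\|\gamma_r^{1/2}G_0^re_x\|^2$ is within a factor 4 of

$$\operatorname{Im}\big(H|_{\{|u|\le r\}}-E-i\gamma_r\big)^{-1}_{xx}.$$

Let $\hat\rho_x$ be a median of these numbers over $\ell<r\le2\ell$. Then $a_x\approx\hat\rho_x$.

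*The outer quantity.* The matrix $G_0^r$ is block diagonal. Its inner block contributes at most $16\eta\ell\operatorname{tr}(w\operatorname{Im}G_0^r)\lesssim\eta\ell$ to the second formula in (17). Let $T$ be $\eta\ell$ plus a median of the outer contributions over $2\ell<r\le3\ell$, truncated at 1. Since $T^+\le1+\operatorname{tr}(w\operatorname{Im}G^+)\lesssim1$, we have $T^+\approx T$.

*The remaining bounds.* Choose $r$ for which (16) with $Y=e_x$, its reversed form with $Y=1$, and (17) all hold. By (15) and (12), both $\eta\|(G^+-G^r)e_x\|^2$ and $\eta\|(G^r-G_0^r)e_x\|^2$ are $\lesssim T^+a_x$. The vector $G_0^re_x$ is supported inside the cut, so $\eta\|G_0^re_x\|^2\lesssim\eta\ell\,a_x$. This proves the last part of (13).

For $\eta=1/\ell$ it follows that $\operatorname{Im}G^+_{xx}=a_x+\eta\|G^+e_x\|^2\approx a_x$. Since $w\le1/\ell$, Eq. (9) gives $\rho_x(1/\ell)\approx\hat\rho_x$. ∎

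### D. Factorization of the local density of states

It remains to remove the absorber $w$. This can create resonances, which we control by setting aside a small part of the randomness.

A *block of level $n$* is a set $B=\{x_B,\dots,x_B+2^n-1\}$. Put

$$Z_B(\eta)=\|(\rho_x(\eta))_{x\in B}\|_q,\qquad y_B=\ln Z_B(2^{-n}).$$

All levels below satisfy $2^n\le N/20$.

**Proposition 4.** *There is $\lambda=C\ln L$ such that, on an enlarged probability space, the following holds. Each block $B$ of level $n$ carries $\sigma$-fields $\mathcal I_B\subset\mathcal F_B$ and $\mathcal I_B$-measurable numbers $0<\hat\rho_x\le N$, $x\in B$. Write $z_B=\ln\|\hat\rho\|_q$. For each level $m\ge n$ there are random variables $t_B\in[-(m-n)\ln2,\,0]$ and $\zeta_B\ge0$ with these properties.*

*(i) The variable $t_B$ is $\mathcal F_B$-measurable and independent of $\mathcal I_B$. The law of $(z_B,t_B)$ does not depend on the position of $B$. Level-$n$ blocks whose left ends are at mutual distances at least $5\cdot2^n$ have independent $\sigma$-fields $\mathcal I_B$.*

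*(ii) W.o.p., $|\ln\rho_x(2^{-n})-\ln\hat\rho_x|\le\lambda$ on $B$, and hence $|y_B-z_B|\le\lambda$. For each $k\le n$, $\ln\rho_{x_B}(2^{-k})$ is w.o.p. within $\lambda$ of an $\mathcal I_B$-measurable variable.*

*(iii) We have $\mathbb E[e^{\zeta_B/4}\mid\mathcal F_B]\le2$, and w.o.p.*

$$\rho_x(2^{-m})\le e^{t_B+\lambda+\zeta_B}\hat\rho_x\qquad(x\in B).$$

*(iv) Outside a negligible event, each of the events*

$$\rho_{x_B}(2^{-m})\ge e^{t_B-\lambda}\hat\rho_{x_B},\qquad\ln Z_B(2^{-m})\ge z_B+t_B-\lambda$$

*has conditional probability at least $1/2$ given $\mathcal F_B$.*

*Proof.* Move $x_B$ to the origin, and put $\ell=2^n$ and $\eta=2^{-m}$. Since $(\ell+|u|)(\ell+|v|)\ge\ell(\ell+|u-v|)$, the lower bound in (4) gives $S(u-v)\ge\kappa^{-1}w(u)w(v)$. We can therefore write

$$H=H^0+w^{1/2}Ww^{1/2},$$

where $W$ is invariant of strength $\epsilon=L^{-10}$, and $H^0$ is admissible and independent of $W$. We make this splitting entry by entry, with fresh auxiliary Gaussians for every block.

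Let $\mathcal F_B$ be generated by $H^0$, and let $\mathcal I_B$ be generated by its entries with $|u|,|v|\le2\ell$. Take $\hat\rho_x$ and $T=e^{t_B}$ from Lemma 3 applied to $H^0$. This gives (i).

By Lemma 2(b) with $K=CL^3$, passing from $H^0$ to $H$ changes $a_x$, $T^+$ and $\rho_x(2^{-k})$, for $k\le n$, by bounded factors. Lemma 3 for $H^0$, at the scales $2^n$ and $2^k$, now gives (ii).

*Proof of (iii).* Let $G=G_\eta$, $R=w^{1/2}Gw^{1/2}$ and $R^+=w^{1/2}G^+w^{1/2}$. The resolvent identity gives

$$G=G^+-iG^+w^{1/2}(1-iR)w^{1/2}G^+,\qquad R=R^+-iRR^+.\tag{18}$$

By (13),

$$\rho_x(\eta)=\eta\|Ge_x\|^2\lesssim(1+\|R\|)^2\,T\hat\rho_x.$$

Let $M$ be the matrix $R^+$ computed from $H^0$. W.o.p. $\|M\|_{\rm HS}^2\le CL^3$, and Lemma 2(a) with (10) gives $\|R^+-M\|\le1/2$. The second identity in (18) then yields

$$\|R\|\le2+2\|RM\|_{\rm HS}.$$

We use the following result of Aizenman, Peled, Schenker, Shamis and Sodin [19, Theorem 1]. For a fixed matrix $A$ with the symmetry of $W$ and a fixed unit vector $v$,

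$$\mathbb P\big(\|(A+W)^{-1}v\|\ge u/\epsilon\big)\le C/u\qquad(u\ge1),$$

where $C$ is absolute. Complex vectors in the real case are handled by taking real and imaginary parts.

Apply this with $A=w^{-1/2}(H^0-E')w^{-1/2}$, for real $E'$, to the vector $Mg$, where $g$ is a standard Gaussian vector. Since $\|X\|_{\rm HS}^{1/2}\le C\,\mathbb E_g\|Xg\|^{1/2}$ for every matrix $X$,

$$\mathbb E\big[\|w^{1/2}(H-E')^{-1}w^{1/2}M\|_{\rm HS}^{1/2}\mid\mathcal F_B\big]\le C_1(\|M\|_{\rm HS}/\epsilon)^{1/2}.\tag{19}$$

The expression under the expectation is subharmonic in $E'$ in the upper half-plane. It vanishes at infinity and has only inverse square root singularities on the real axis. It is thus bounded by its Poisson integral, and (19) extends to $E'=E+i\eta$. Now (iii) holds with

$$e^{\zeta_B/4}=\max\left\{1,\ C_1^{-1}\big(\epsilon\|RM\|_{\rm HS}/\|M\|_{\rm HS}\big)^{1/2}\right\}.$$

*Proof of (iv).* Split $W=W_1+W_2$ into independent invariant matrices, with $W_2$ of strength $\epsilon_2=L^{-100}$. A subscript 1 will refer to $H^0+w^{1/2}W_1w^{1/2}$. By Markov's inequality, the exceptional events in the preceding lemmas have conditional probability $o(1)$ outside a negligible event.

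The argument for (iii), applied to $W_1$, shows that $\|R_1\|\le L^{13}$ with conditional probability $1-o(1)$. Then $\|R_1\|_{\rm tr}\le CL^{16}$ by (18) and Lemma 1. Apply Lemma 2(a) to $W_2$, with $X=\eta^{1/2}$ and $Y=e_x$, and apply (11) with $\delta=1/L$. For each fixed $x\in B$, with conditional probability $1-o(1)$,

$$\rho_x(\eta)^{1/2}\ge\frac{\epsilon_2}{2L}\,\eta^{1/2}\|G_1w^{1/2}\|_{\rm HS}\,\|w^{1/2}G_1e_x\|.$$

We have $w^{1/2}G_1^+=(1+iR_1^+)w^{1/2}G_1$, and similarly in the reverse order. Each of the last two norms is therefore at least half of its value with $G_1^+$ in place of $G_1$.

Combining this with $\rho_x(\eta)\ge\eta\ell\,\rho_x(1/\ell)$, which follows from (9), and with Lemma 2(b) for $W_1$, we obtain $\rho_x(\eta)\gtrsim T\hat\rho_x$. This proves the first claim. Choosing the site that maximizes $\hat\rho_x$ proves the second claim for $q=\infty$.

For finite $q$, the sites where the bound fails carry, in conditional expectation, a fraction $o(1)$ of $\sum_B\hat\rho_x^q$. With conditional probability $1-o(1)$ they carry at most half of it. The resulting factor $2^{-1/q}$ is absorbed into $\lambda$. ∎

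## III. TAIL OF THE DISTRIBUTION

Set $\sigma=q_0/100$. We shall use the crude bounds $\rho_x(\eta)\le1/\eta$ and, w.o.p.,

$$\rho_x(\eta)\ge\frac{\eta}{1+\|(H-E)e_x\|^2}\ge\eta L^{-3}\qquad(1/N\le\eta\le1).\tag{20}$$

The first inequality in (20) is Jensen's. All random variables integrated below are bounded by a fixed power of $N$, so negligible events produce negligible errors.

### A. A reference path

Applying Proposition 4 once at each level would accumulate an error of order $L\ln L$. We instead compare many levels directly with one upper level $m$. This requires thresholds that vary slowly with the level.

For $n\le m$, let $t_n$ have the law of $t_B$ for a level-$n$ block, and put $\phi_n=\mathbb Ee^{\sigma t_n}$.

**Lemma 5.** *There is $\Lambda=C\ln L$ with the following property. For any levels $k<m$ there are deterministic numbers $u_k,\dots,u_m$, with $u_m=0$ and $|u_n-u_{n-1}|\le\ln2$, such that*

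$$\mathbb P(t_n\ge u_n-\Lambda)\ge e^{-\Lambda}\phi_ne^{-\sigma u_n}\qquad(k\le n\le m).\tag{21}$$

*Proof.* Let $U_n=\ln[\rho_0(2^{-m})/\rho_0(2^{-n})]$. By (9), every realization has the required increments. Let $\mathcal N_n$ be the event that (21) fails when the number $u_n$ is given the value $U_n$. We show that these events do not cover the probability space, by weighting with $e^{\sigma U_k}$.

Apply Proposition 4 to the level-$n$ block with left end $0$, and write $t=t_B$, $\zeta=\zeta_B$. By (ii), $U_k-U_n$ is w.o.p. within $2\lambda$ of an $\mathcal I_B$-measurable variable $v$. We may assume $|v|\le L$. Parts (i), (ii) and (iv) give

$$\mathbb Ee^{\sigma U_k}\ge\tfrac14e^{-4\sigma\lambda}\phi_n\,\mathbb Ee^{\sigma v}.\tag{22}$$

By (ii) and (iii), w.o.p. $U_n\le t+2\lambda+\zeta$. Put $F(u)=\mathbb P(t_n\ge u)$. Treating the cases $U_n>t+\Lambda$ and $U_n\le t+\Lambda$ separately, we get w.o.p.

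$$e^{\sigma U_n}\mathbf 1_{\mathcal N_n}\le e^{\sigma t-\sigma\Lambda+2\sigma(2\lambda+\zeta)}+\min\left\{N,\frac{e^{-\Lambda}\phi_n}{F(t)}\right\}.$$

In the second case we used $F(t)\le F(U_n-\Lambda)$ and the definition of $\mathcal N_n$.

Since $\mathbb P(F(t)\le a)\le a$, the last term has mean at most $CLe^{-\Lambda}\phi_n$. Multiply by $e^{\sigma v}$, and use the conditional bound on $\zeta$ and the independence of $t$ and $v$. Together with (22), this gives

$$\mathbb E[e^{\sigma U_k};\mathcal N_n]\le CL\,e^{10\sigma\lambda-\sigma\Lambda}\,\mathbb Ee^{\sigma U_k}.$$

There are at most $2L$ levels. If $\Lambda$ is a large enough multiple of $\ln L$, some realization avoids every $\mathcal N_n$. ∎

### B. Recursion over scales

For a block $B$ of level $m$, define

$$\mu_m(\theta)=\mathbb P(y_B>\theta),\qquad M_m(\theta)=\mathbb E\big[e^{\sigma(y_B-\theta)};\,y_B>\theta\big].$$

The ratio $M_m/\mu_m$ measures how far the tail extends beyond $\theta$. Let $p_0=e^{-10\Lambda}$.

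**Lemma 6.** *Suppose $m\ge1$, $\mu_m(\theta)\le p$ and $N^{-2}\le p\le p_0$. Then there are a level $k<m$ and numbers $\theta',p'$ such that*

$$\mu_k(\theta')\le p',\qquad 2^{k-m}p\le p'<\tfrac12,\qquad p'\le p^2\ \text{ if }k>0,$$

*and*

$$\frac{M_m(\theta)}p\le L^C\left(1+\frac{M_k(\theta')}{p'}\right).\tag{23}$$

*Proof.* By (20), $\theta\ge-2L$. Put $D=\min\{m,\lceil3\log_2(1/p)\rceil\}$ and $k=m-D$. Take $u_n$ from Lemma 5, and define

$$h_n=e^{-\Lambda}\phi_ne^{-\sigma u_n},\qquad\theta_n=\theta-u_n+\Lambda+4\lambda,\qquad p_n=30\cdot2^{n-m}\,p/h_n.$$

By (21), $h_n\le1$. Also $h_n\ge e^{-\Lambda}4^{-\sigma D}\ge p^{1/5}$. Fix a level-$m$ block, called the root, and consider its dyadic sub-blocks.

*Step 1: the thresholds are rarely exceeded.* For a level-$n$ sub-block put $\nu=\mathbb P(z_B>\theta_n-3\lambda)$. Let $\mathcal A_B$ be the event

$$z_B>\theta_n-3\lambda,\qquad t_B\ge u_n-\Lambda,\qquad\ln Z_B(2^{-m})\ge z_B+t_B-\lambda .$$

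This event implies $y_{\rm root}>\theta$. By Proposition 4(i), (iv) and Eq. (21), its probability is at least $\nu h_n/2$, up to a negligible error.

There are $J=\lceil2^{m-n}/5\rceil$ sub-blocks with independent $z_B$. For any two of them, $\mathbb P(\mathcal A_B\cap\mathcal A_{B'})\le\nu^2$. Bonferroni's inequality for $j\le J$ of these blocks gives, up to a negligible error,

$$p\ge j\nu h_n/4\qquad\text{if }j=1\text{ or }j\nu\le h_n/2.\tag{24}$$

If $J\nu\ge h_n/4$, we could choose such a $j$ with $j\nu\ge h_n/4$. This contradicts $h_n\ge p^{1/5}$. Hence (24) applies with $j=J$, and $\nu\le\frac56p_n$. By Proposition 4(ii),

$$\mathbb P(z_B>\theta_n-3\lambda)\le p_n,\qquad\mu_n(\theta_n-2\lambda)\le p_n.\tag{25}$$

Set $\theta'=\theta_k-2\lambda$ and $p'=p_k$. The stated bounds on $p'$ follow from $p^{1/5}\le h_k\le1$, and from $2^{-D}\le p^3$ when $k>0$.

*Step 2: decomposition of the root.* Call a level-$n$ sub-block *high* if $y_B>\theta_n$. The event that the root is not high contributes $\lesssim p$ to $M_m(\theta)$.

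If the root is high, bisect it, and keep bisecting high blocks until level $k$ is reached. This partitions the root into pieces of two kinds:

- halves of high blocks that are not themselves high;
- high blocks of level $k$.

Since $\sigma\le q$, the quantity $Z_{\rm root}(2^{-m})^\sigma$ is at most the sum of the same quantities over the pieces. W.o.p., every high block of level $n$ has $z_B>\theta_n-\lambda$.

Let $B'$ be a piece of the first kind, with parent $B$ of level $n$. By (9) and the bound on the increments of $u_n$,

$$Z_{B'}(2^{-n})\le2e^{\theta_{n-1}}\le4e^{\theta_n}.$$

Proposition 4(ii) and (iii), applied to $B$, give

$$Z_{B'}(2^{-m})\le4e^{\theta_n+2\lambda+t_B+\zeta_B}.$$

For a piece $B$ of the second kind, part (iii) gives

$$Z_B(2^{-m})\le e^{z_B+\lambda+t_B+\zeta_B}.$$

Now take expectations. Integrate $\zeta_B$ first, conditionally on $\mathcal F_B$. Then use the independence of $t_B$ and $z_B$, together with (25). For pieces of the second kind, replace $z_B$ by $y_B$ at the end, using part (ii). The result is

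$$M_m(\theta)\lesssim p+\sum_{n=k+1}^m2^{m-n}p_n\phi_ne^{-\sigma u_n}+2^{m-k}\phi_ke^{-\sigma u_k}M_k(\theta').$$

By construction, $2^{m-n}p_n\phi_ne^{-\sigma u_n}=30e^\Lambda p$ for every $n$. This proves (23). ∎

### C. The whole ring

Let $Z=\|(\rho_x(1/N))_{x\in\mathbb Z_N}\|_q$.

**Proposition 7.** *There is a deterministic $\theta$, with $|\theta|\le CL$, such that w.o.p. $Z\gtrsim e^\theta$, and*

$$\mathbb E\,(Ze^{-\theta})^\sigma\le e^{C(\ln L)^2}.\tag{26}$$

*Proof.* Choose the largest $m$ with $2^m\le Np_0L^{-3}$. Let $\theta$ be the smallest number with $\mu_m(\theta)\le p_0$. Then $\mathbb P(y_B\ge\theta)\ge p_0$, and the crude bounds give $|\theta|\le CL$.

Apply Lemma 6 repeatedly, starting from $p=p_0$, until level 0 is reached. The successive values of $p$ remain at least $p_0/N$. At every step but the last, the new value is at most the square of the old one. There are therefore at most $C\ln L$ steps.

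At level 0 we have $y_B\le0$. The condition $p'<1/2$ and (20) force $\theta'\ge-3\ln L$. Thus $M_0(\theta')\le L^3p'$, and (23) gives

$$M_m(\theta)\le e^{C(\ln L)^2}.$$

Cover the ring by $\lesssim1$ blocks of level $m$. By (9), $Z^\sigma\lesssim\sum_Be^{\sigma y_B}$, which proves (26).

For the lower bound, the ring contains at least $L^3/(6p_0)$ blocks of level $m$ with independent $z_B$. Each satisfies $z_B\ge\theta-\lambda$ with probability at least $p_0/2$. W.o.p. one of them does so. Proposition 4(ii) and (9) then give $Z\gtrsim e^\theta$. ∎

## IV. INDIVIDUAL EIGENFUNCTIONS

If $|E_j-E|\le1/N$, the spectral theorem gives $N|\psi_j(x)|^2\le2\rho_x(1/N)$. Hence

$$NQ_q(\psi_j)\le2Z.\tag{27}$$

The reverse comparison comes from the longest hops, which mix neighboring levels.

**Lemma 8.** *Let $0<\delta\le L^{-20}$. Outside an event of probability $CL^4\delta$ plus a negligible term, every eigenfunction with $|E_j-E|\le1/N$ satisfies $NQ_q(\psi_j)\ge\delta^9Z$.*

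*Proof.* Write $N(H-E)=A+W$. Here $W$ is invariant of strength $\epsilon=\delta^3$, and $A=N(H^0-E)$ with $H^0$ admissible and independent of $W$. By Lemma 2(b), w.o.p. each $\rho_x(1/N)$ is within a factor 2 of

$$\rho_x^0=N(1+A^2)^{-1}_{xx}.$$

Put $M=(1+|A|)^{-1/2}$ and $\epsilon'=\epsilon L^5$. By Lemma 1 and (10), w.o.p.

$$\|M\|_{\rm HS}^2\le L^4,\qquad\|MWM\|\le\epsilon'.$$

Minami's estimate [20,17] bounds by $C|J|^2$ the probability that an interval $J$ contains two eigenvalues of $A$. Outside an event of probability $C\delta$, the eigenvalues of $A$ in $[-3,3]$ are therefore $\delta$-separated.

Let $(A+W)\psi=e\psi$, with $|e|\le1$ and $\|\psi\|=1$. The vector $\chi=M^{-1}\psi$ satisfies $M(A-e)M\chi=-MWM\chi$. Hence $A$ has an eigenvalue $a\in[-2,2]$ such that $\Delta=e-a$ obeys $|\Delta|\le3\epsilon'$.

Let $\varphi$ be the corresponding unit eigenvector. Let $F$ be $(A-a)^{-1}$ on $\varphi^\perp$ and zero on $\varphi$. Separation gives $\|M^{-1}FM^{-1}\|\le4/\delta$. Writing $\psi=\alpha\varphi+\psi'$ with $\psi'\perp\varphi$, we have

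$$\psi'=-\alpha FW\varphi-F(W-\Delta)\psi'.$$

It follows that $\|M^{-1}\psi'\|\le C\epsilon'/\delta$ and $|\alpha|\ge1/2$.

Put $f_x=\|Fe_x\|$. By (10), w.o.p., for all $x$ and all choices of $a$,

$$\|e_x^*FWM\|\le\epsilon'f_x,\qquad|(FW\varphi)(x)|\le\epsilon'f_x.$$

Therefore

$$\big|\psi(x)-\alpha(\varphi-FW\varphi)(x)\big|\le C\epsilon'^2\delta^{-1}f_x\le\tfrac14\delta^4f_x.$$

Call $x$ *good for $a$* if $|(\varphi-FW\varphi)(x)|\ge\delta^4f_x$. At a good site, $|\psi(x)|\ge\delta^4f_x/4$ and $|\varphi(x)|\le2|\psi(x)|+f_x$. Consequently,

$$\rho_x^0/N\le|\varphi(x)|^2+Cf_x^2\le C\delta^{-8}|\psi(x)|^2.$$

Given $A$ and $a$, Eq. (11) shows that a fixed site fails to be good with probability at most $2\delta$. Except with probability $4\delta$, the good sites thus carry at least half of $\sum_x(\rho_x^0)^q$. For $q=\infty$ we use the maximizing site instead. There are at most $3L^4$ choices of $a$, and a union bound finishes the proof. ∎

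To normalize $\mathbb P_I$, we need a lower bound on the mean density of states.

**Lemma 9.** *For every interval $I\subset[-E_0-1,E_0+1]$, we have $\mathbb E\,\#\{j:E_j\in I\}\ge cN|I|$.*

*Proof.* Let $H'$ be $H$ with site 0 removed, and let $h$ be the removed column. Put $\Sigma(E')=\langle h,G'h\rangle$, where $G'=(H'-E')^{-1}$.

The eigenvalues of $H$ solve $H_{00}=E'+\Sigma(E')$, and their weights at site 0 are $1/(1+\partial_{E'}\Sigma)$. Integrate over $H_{00}$ and use translation invariance. The mean density of states per site is then $\mathbb E\,g(E'+\Sigma(E'))$, where $g$ is the Gaussian density of $H_{00}$. It suffices to show that $\Sigma(E')$ is tight, uniformly in $N$ and $E'$.

Given $H'$, the mean of $\Sigma$ is $\sum_xS(x)G'_{xx}$. This is tight, because $\mathbb E|G'_{xx}|^{3/4}\le C$ by integration over $H_{xx}$, and $\sum_xS(x)^{3/4}\le C$.

The conditional variance is at most $2\sum_ja_j^{-2}$. Here $a_j$ are the eigenvalues of $S^{-1/2}(H'-E')S^{-1/2}$, with $S$ regarded as a diagonal matrix. The $x$-th diagonal entry of this matrix has density at most $CS(x)$. By Wegner's spectral averaging [21], the mean density of the $a_j$ is at most $C\sum_xS(x)\le C$. Thus, for every $\delta>0$,

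$$\mathbb P(\min_j|a_j|<\delta)\le C\delta,\qquad\mathbb E\sum_{|a_j|\ge\delta}a_j^{-2}\le C/\delta.$$

So the conditional variance is also tight. ∎

*Proof of the Theorem.* Take $\theta$ from Proposition 7. Let $\mathcal E_s(E')$ be the event that some eigenfunction with $|E_j-E'|\le1/N$ has

$$|\ln(NQ_q(\psi_j))-\theta|>s.$$

Proposition 7, Eq. (27), and Lemma 8 with $\delta=e^{-s/10}$ give

$$\mathbb P(\mathcal E_s(E))\le e^{C(\ln L)^2-cs}.\tag{28}$$

The bound is trivial for $s\le C\ln L$. The event is empty when $s$ exceeds a large multiple of $L$, so the negligible terms can be absorbed.

If $|E'-E|\le N^{-1/2}$, the law of $H-(E'-E)$ has a density with respect to that of $H$. Its second moment is $\exp[N(E'-E)^2/S(0)]\le C$. By Cauchy–Schwarz, (28) holds for $\mathcal E_s(E')$ with the same $\theta$ and new constants.

Cover $I$ by at most $N|I|$ such windows. By Lemma 1 with $\gamma=\Gamma=1/N$, each contains at most $CL^3$ eigenvalues w.o.p. Dividing by the bound of Lemma 9, we get

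$$\mathbb P_I\big(|\ln(NQ_q)-\theta|>s\big)\le e^{C(\ln L)^2-cs}.$$

In particular, $|\ln(NQ_q^{\rm typ})-\theta|\le C(\ln L)^2$. Recentering at the median gives (5). ∎

## V. CONCLUSIONS

For the critical Gaussian PRBM ensemble, at any fixed bandwidth and energy, in both symmetry classes, and in energy windows of width between $N^{-1}$ and $N^{-1/2}$, we have shown the following.

1. For every $q>0$, the distribution of $\ln P_q$ has width $O((\ln\ln N)^2)$. The same holds for the logarithm of the largest intensity.

2. The fluctuations of the fractal dimensions $D_q(\psi)$, $q\ne1$, vanish as $N\to\infty$. A limiting distribution of the kind proposed in [5] for the three-dimensional transition does not occur in this ensemble.

3. The IPR distribution satisfies the power-law bound (6). Its exponent has the $1/q$ dependence predicted in [6] for large $q$.

These results fall short of the full conjecture. We do not prove that $P_q/P_q^{\rm typ}$ converges in law or is tight, that the median of $D_q(\psi)$ has a limit, or that the tail index takes the value predicted in [6].

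The factor $(\ln\ln N)^2$ has two sources. Each use of the factorization costs a power of $\ln N$, and the recursion has $O(\ln\ln N)$ steps. The argument is also specific to one dimension, where the absorption needed to cut the system is only polylogarithmic in total.
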